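# The optimal frame sparsity of intersections of convex cylinders in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A singularity that involves only $r$ of $d$ variables is a cylinder, and one hopes to represent it at the cost of an $r$-dimensional one. We determine what a fixed frame can achieve when cylinders in all coordinate directions occur together. Let $2\le r\le d$ and let $f$ be the indicator function of an intersection, inside $[0,1]^d$, of convex cylinders that each depend on $r$ coordinates. No smoothness or transversality is assumed. We construct a Parseval frame of *hyperbolic shearlets*, independent of $r$, whose $N$ largest coefficients give

$$\|f-f_N\|_2^2\le C_d\,N^{-s}(\ln N)^{20d},\qquad s=\frac{2}{\,r-1/\lfloor d/r\rfloor\,}.$$

We prove that, in every frame, the energy outside the $N$ largest coefficients is at least $cN^{-s}$ for some such $f$. The exponent $s$ exceeds $2/r$ in every dimension. It equals the optimal exponent $2/(r-1)$ of dictionaries with polynomial depth search exactly when $d<2r$. For $r=2$, convexity can be replaced by $C^\infty$ boundaries at the cost of a factor $N^\varepsilon$. We also show that the rate previously stated for cylindrical shearlets does not hold for that system.

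## 1 Introduction

Curvelets [6] and shearlets [16] approximate images with $C^2$ edges with squared $N$-term error $N^{-2}$, up to logarithms, and this is optimal [9]. For volumes with $C^2$ surfaces the corresponding rate is $N^{-1}$ [17, 19]. In dimension $d$ the benchmark is $N^{-2/(d-1)}$ [14], so the gain from directional systems fades as $d$ grows.

Easley, Guo, Labate and Pahari [11] proposed a way around this loss. In movies and hyperspectral data the dominant discontinuities ignore one variable, so such data should be as sparse as images. They introduced cylindrical shearlets and stated the rate $N^{-2}(\ln N)^3$ for one cylinder with a known axis in $\mathbb R^3$. The approach was developed further in [4, 5]. We show in Sec. 4 that their system cannot do better than $N^{-2/3}$. The question behind their work remains: *can a fixed system charge a singularity only for the number of variables that it involves?*

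A single cylinder is a tensor product. The difficulty begins when several cylinders meet and share variables. This happens for a solid reconstructed from three orthogonal silhouettes, and for a region in $\mathbb R^d$ defined by pairwise constraints. Nearby frequencies may then be produced by different groupings of the variables, and a fixed frame has to serve all of them.

We answer the question for convex cylinders over $r$-dimensional coordinate subspaces. Up to logarithms, the best decay of frame coefficients corresponds to the squared error $N^{-s}$, where

$$s=s(d,r)=\frac{2m}{rm-1},\qquad m=\lfloor d/r\rfloor .\tag{1}$$

One Parseval frame attains it for every $r$. The table lists the exponents for pairwise constraints, $r=2$.

| | $d=3$ | $d=4$ | $d=6$ | $d=10$ |
|---|---|---|---|---|
| Isotropic Meyer wavelets, at most | 1/2 | 1/3 | 1/5 | 1/9 |
| Conventional band-limited shearlets, at most | 1 | 2/3 | 2/5 | 2/9 |
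| **Hyperbolic shearlets, and the best frame** | **2** | **4/3** | **6/5** | **10/9** |
| Best dictionary with polynomial depth search | 2 | 2 | 2 | 2 |

Thus the expectation of [11] is correct in $\mathbb R^3$, even for three intersecting convex cylinders. From $\mathbb R^4$ on it fails for every frame, although the exponent never falls to 1. The constants and logarithmic factors do depend on $d$. The lower bound concerns frame coefficients. It does not concern arbitrary linear combinations from a redundant system.

The construction combines the frequency blocks of hyperbolic wavelets [8], the square-root scaling of wave atoms [7] and shearing, and it follows a standard recipe for tight frames [3]. For the upper bound we cut the body into ellipsoids, in the spirit of cap coverings and Macbeath regions [1, 2]. We obtain them from a self-concordant barrier [24] and count them with Minty's change of variables [22]. The lower bound is an uncertainty principle between two groupings of the variables, in the tradition of [10, 12]. Elbrächter and Petersen [13] recently separated Riesz systems from the entropy benchmark for other classes, by different arguments. We know of no earlier determination of the optimal frame exponent for intersecting cylinders.

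Sec. 2 constructs the frame. Sec. 3 states the main results and proves the approximation estimates. Sec. 4 compares with earlier systems, and Appendix A contains the optimality proofs.

## 2 Hyperbolic shearlets

We use $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i x\cdot\xi}dx$ and write $\mathbf e_i$ for the coordinate vectors. A family of functions is *uniformly Gevrey* if $|\partial^\gamma u|\le C^{1+|\gamma|}(\gamma!)^2$ with one constant $C$. This property is preserved by products, compositions and reciprocals of functions bounded below. If the supports lie in a fixed ball, it implies $|\hat u(\xi)|\lesssim e^{-c|\xi|^{1/2}}$ [25, Ch. 1].

Fix a Gevrey function $\nu:\mathbb R\to[0,1]$ with $\nu=0$ on $(-\infty,\frac14]$ and $\nu=1$ on $[\frac12,\infty)$. Put

$$w_0(t)=\cos\tfrac\pi2\nu(|t|),\qquad w(t)=w_0(t)\sin\tfrac\pi2\nu(4|t|),\qquad v(t)=\cos\tfrac\pi2\nu(t)\,\sin\tfrac\pi2\nu(t+1),$$

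and $w_j=w(4^{-j}\cdot)$ for $j\ge1$. The functions $w_0$, $w$ and $v$ are supported in $|t|\le\frac12$, $\frac1{16}\le|t|\le\frac12$ and $|t|\le1$, respectively. Moreover,

$$\sum_{j\ge0}w_j^2=1,\qquad \sum_{\ell\in\mathbb Z}v(\cdot-\ell)^2=1.\tag{2}$$

For $\mathbf j\in\mathbb N_0^d$ let $W_{\mathbf j}(\xi)=\prod_i w_{j_i}(\xi_i)$. If $\mathbf j\ne0$, let $a$ be the first index at which $j_i$ is largest. For integers $\ell=(\ell_i)_{i\neq a}$ with $|\ell_i|\le9\cdot2^{j_i}$, define the matrix $M=M_{\mathbf j,\ell}$ by

$$(Mx)_i=2^{j_i}x_i\quad(i\ne a),\qquad (Mx)_a=4^{j_a}x_a+\sum_{i\ne a}\ell_i2^{j_i}x_i,$$

and the window

$$\Gamma_{\mathbf j,\ell}(\xi)=W_{\mathbf j}(\xi)\prod_{i\ne a}v\Big(2^{2j_a-j_i}\frac{\xi_i}{\xi_a}-\ell_i\Big).$$

For $\mathbf j=0$ take only $\ell=0$, with $M=\mathrm{Id}$ and $\Gamma_{0,0}=W_0$.

**Definition 1** The *hyperbolic shearlet system* $\mathcal H$ consists of the functions $\psi_\mu$, for $\mu=(\mathbf j,\ell,n)$ with $n\in\mathbb Z^d$, given by

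$$\hat\psi_\mu(\xi)=(\det M)^{-1/2}\,\Gamma_{\mathbf j,\ell}(\xi)\,e^{-2\pi\mathrm i\,\xi\cdot M^{-1}n}.$$

For $d=3$ and $\mathbf j=(j,j,j)$, the dilation is the conventional one, $\mathrm{diag}(4^j,2^j,2^j)$. For $\mathbf j=(j,j,0)$ it is $\mathrm{diag}(4^j,2^j,1)$, which gives elements of unit length along the third axis.

**Theorem 1** *The system $\mathcal H$ is a Parseval frame for $L^2(\mathbb R^d)$, and*

$$\sum_{n}|\langle f,\psi_{\mathbf j,\ell,n}\rangle|^2=\int\Gamma_{\mathbf j,\ell}^2|\hat f|^2,\qquad \sum_\ell\Gamma_{\mathbf j,\ell}^2=W_{\mathbf j}^2,\tag{3}$$

$$|\psi_\mu(x)|\lesssim(\det M)^{1/2}e^{-c|Mx-n|^{1/2}}.\tag{4}$$

*Proof.* Let $\mathbf j\ne0$ and write $\xi=M^T\eta$, so that $\xi_a=4^{j_a}\eta_a$ and $\xi_i=2^{j_i}(\eta_i+\ell_i\eta_a)$. Then

$$\Gamma_{\mathbf j,\ell}(M^T\eta)=w(\eta_a)\prod_{i\ne a}w_{j_i}\big(2^{j_i}(\eta_i+\ell_i\eta_a)\big)\,v(\eta_i/\eta_a).$$

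On the support of this function,

$$\tfrac1{16}\le|\eta_a|\le\tfrac12,\qquad|\eta_i|\le\tfrac12.\tag{5}$$

The function would vanish identically if some $|\ell_i|$ exceeded $9\cdot2^{j_i}$, so (2) gives the second identity in (3). The first is Parseval's identity for Fourier series on $[-\frac12,\frac12]^d$. Summing over $\ell$ and $\mathbf j$ gives the frame property. Since the numbers $2^{-j_i}\ell_i$ are bounded, the displayed functions of $\eta$ are uniformly Gevrey, and (4) follows. The case $\mathbf j=0$ is immediate. $\square$

## 3 Main results

Let $2\le r\le d$. An *$r$-cylinder* is a set $K_\tau=\{x\in\mathbb R^d:x_\tau\in B_\tau\}$, where $\tau\subset\{1,\dots,d\}$ has $r$ elements and $B_\tau\subset\mathbb R^\tau$ is closed and convex. Let $\mathcal K_{d,r}$ be the collection of subsets of $[0,1]^d$ that are intersections of $r$-cylinders. One cylinder for each $\tau$ suffices. For $Z\ge1$, set

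$$\mathcal C_{d,r}(Z)=\big\{g\chi_K:\ K\in\mathcal K_{d,r},\ \ |\partial^\gamma g|\le Z^{1+|\gamma|}(\gamma!)^2\text{ on }[0,1]^d\text{ for all }\gamma\big\}.$$

In particular, $g=1$ is allowed. For a frame $\Psi=(\psi_\mu)$ define the coefficient tail

$$\sigma_N(f;\Psi)=\min_{\#S\le N}\Big(\sum_{\mu\notin S}|\langle f,\psi_\mu\rangle|^2\Big)^{1/2}.$$

It satisfies

$$\sigma_{N+N'}(f+f';\Psi)\le\sigma_N(f;\Psi)+\sigma_{N'}(f';\Psi).\tag{6}$$

If $\Psi$ is Parseval, the sum $f_N$ of the $N$ terms with largest coefficients obeys $\|f-f_N\|_2\le\sigma_N(f;\Psi)$.

### 3.1 Main theorems

Throughout, $s$ and $m$ are given by (1).

**Theorem 2** *There is $C=C(d,Z)$ such that, for $2\le r\le d$, $f\in\mathcal C_{d,r}(Z)$ and $N\ge2$,*

$$\|f-f_N\|_2^2\le\sigma_N(f;\mathcal H)^2\le C\,N^{-s}(\ln N)^{20d}.$$

**Theorem 3** *Let $\Psi$ be any frame for $L^2(\mathbb R^d)$. There is $c>0$, depending only on $d$ and the frame bounds, such that for every $N\ge1$*

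$$\sup_{K\in\mathcal K_{d,r}}\sigma_N(\chi_K;\Psi)^2\ge c\,N^{-s}.$$

Applied to dual frames, Theorem 3 covers the canonical coefficients of any frame and the best $N$-term approximation in any Riesz basis. Dictionaries can do better when $d\ge2r$.

**Theorem 4** *There are a sequence $(\varphi_i)\subset L^2(\mathbb R^d)$ and a polynomial $\pi$ with the following property. For $K\in\mathcal K_{d,r}$ and $N\ge2$, some linear combination of $N$ of the first $\pi(N)$ elements approximates $\chi_K$ with squared error at most $C_dN^{-2/(r-1)}(\ln N)^{3d}$. No sequence and polynomial give an exponent larger than $2/(r-1)$.*

For pairwise constraints we can exchange convexity for smoothness.

**Corollary 1** *Let $g\in C^\infty(\mathbb R^d)$, let $B_1,\dots,B_L\subset\mathbb R^2$ be compact domains with $C^\infty$ boundaries, and let $\tau_1,\dots,\tau_L$ be pairs of coordinates. Put $f(x)=g(x)\chi_{[0,1]^d}(x)\prod_l\chi_{B_l}(x_{\tau_l})$. For every $\varepsilon>0$,*

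$$\sigma_N(f;\mathcal H)^2\le C_{f,\varepsilon}\,N^{-s(d,2)+\varepsilon}.$$

For $d=3$ this gives $N^{-2+\varepsilon}$ for the model of [11] with $C^\infty$ data, along any coordinate axis, and for products of such functions.

### 3.2 Arguments and constructions

Let $f=g\chi_K\in\mathcal C_{d,r}(Z)$. We may assume that $K$ has nonempty interior. Implicit constants in Secs. 3.2–3.5 depend only on $d$ and $Z$.

The interior of $K$ carries a $d$-self-concordant barrier $\Phi$ (see [24, Thm. 2.5.1] for existence and [20, Thm. 2] for the parameter). This is a $C^3$ convex function with positive definite Hessian $H(x)$. With $\|h\|_x=|H(x)^{1/2}h|$, it has the following properties at every interior point $x$ [23, Def. 4.2.2, Thms. 4.1.5, 4.1.6, 4.2.5].

- **(B1)** If $\rho=\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and $(1-\rho)\|\cdot\|_x\le\|\cdot\|_{x+h}\le(1-\rho)^{-1}\|\cdot\|_x$.
- **(B2)** $|\nabla\Phi(x)\cdot h|\le\sqrt d\,\|h\|_x$ for all $h$.
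- **(B3)** If both $x+h$ and $x-h$ lie in $K$, then $\|h\|_x\le3d$.

We localize with the usual partition of unity for a slowly varying metric [18, Sec. 1.4]. Choose a maximal family of interior points $x_\alpha$ for which the ellipsoids $\{\|x-x_\alpha\|_{x_\alpha}<\frac1{20}\}$ are disjoint. By (B1), the concentric ellipsoids of radius $\frac18$ cover $\operatorname{int}K$. Put

$$H_\alpha=H(x_\alpha),\qquad D_\alpha=\{x:\|x-x_\alpha\|_{x_\alpha}<\tfrac12\}.$$

If $D_\alpha$ meets $D_\beta$, the norms at their centers agree within a factor 4. Comparing volumes shows that each $D_\alpha$ meets $O(1)$ others.

Fix a Gevrey function $0\le\theta\le1$ that equals 1 for $|y|\le\frac18$ and vanishes for $|y|\ge\frac14$. Define

$$\theta_\alpha(x)=\theta\big(H_\alpha^{1/2}(x-x_\alpha)\big),\qquad u_\alpha=\theta_\alpha\Big/\sum_\beta\theta_\beta ,$$

so that $\chi_K=\sum_\alpha u_\alpha$ almost everywhere. By (B1) and $K\subset[0,1]^d$, we have $\|H_\alpha^{-1/2}\|\lesssim1$. Hence the functions $(gu_\alpha)(x_\alpha+H_\alpha^{-1/2}y)$ are uniformly Gevrey in $y$. Writing $E_\alpha^*=\{\xi:|H_\alpha^{-1/2}\xi|\le1\}$, we obtain

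$$\int_{\xi\notin\lambda E_\alpha^*}|\widehat{gu_\alpha}|^2\lesssim e^{-c\sqrt\lambda},\qquad\lambda\ge1.\tag{7}$$

By (B1), $\|\mathbf e_i\|_{x_\alpha}\ge2$. We say that $\alpha$ has *type* $\mathbf k\in\mathbb N^d$ if $2^{k_i}\le\|\mathbf e_i\|_{x_\alpha}<2^{k_i+1}$ for all $i$. Let $\mathcal A_{\mathbf k}$ be the set of such $\alpha$, and put

$$f_{\mathbf k}=g\sum_{\alpha\in\mathcal A_{\mathbf k}}u_\alpha,\qquad\Omega_{\mathbf k}=\bigcup_{\alpha\in\mathcal A_{\mathbf k}}D_\alpha .$$

Again by (B1),

$$2^{k_i-1}\le\|\mathbf e_i\|_x\le2^{k_i+2},\qquad x\in\Omega_{\mathbf k}.\tag{8}$$

Given $\lambda\ge1$, we call $\mu=(\mathbf j,\ell,n)$ *near* $\alpha$ if

$$\operatorname{supp}\Gamma_{\mathbf j,\ell}\cap\lambda E_\alpha^*\neq\emptyset\qquad\text{and}\qquad\operatorname{dist}(n,M_{\mathbf j,\ell}D_\alpha)\le\lambda .$$

On $E_\alpha^*$ we have $|\xi_i|\le\|\mathbf e_i\|_{x_\alpha}$. So, for $\alpha\in\mathcal A_{\mathbf k}$, the first condition forces

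$$4^{j_i}\le32\lambda\,2^{k_i}\quad\text{for all }i.\tag{9}$$

For $q\in[1,\infty)^d$ with decreasing rearrangement $q_{(1)}\ge\dots\ge q_{(d)}$, let

$$P(q)=q_{(1)}\,q_{(r+1)}\,q_{(2r+1)}\cdots,$$

where the indices run up to $d$. With a pair $(\mathbf j,\mathbf k)$ we associate $q_i=\max(1,2^{k_i-j_i})$. Theorem 2 rests on a count and an energy estimate.

**Proposition 1** *Let $S_{\mathbf j,\mathbf k}$ be the set of indices $(\mathbf j,\ell,n)$ that are near some $\alpha\in\mathcal A_{\mathbf k}$. Then*

$$\#S_{\mathbf j,\mathbf k}\lesssim\lambda^{3d}\,q_{(2)}q_{(3)}\cdots q_{(d)}.$$

**Proposition 2** *For all $\mathbf j$ and $\mathbf k$,*

$$\sum_{\ell,n}|\langle f_{\mathbf k},\psi_{\mathbf j,\ell,n}\rangle|^2\lesssim P(q)^{-2}.$$

The exponent $s$ enters through the inequality

$$q_{(2)}\cdots q_{(d)}\le P(q)^{\,r-1/m}=P(q)^{2/s}.\tag{10}$$

To prove it, note that $(\ln q_{(i)})_i$ is a nonnegative combination of the vectors $(1,\dots,1,0,\dots,0)$ with $p$ ones, $1\le p\le d$. For such a vector, (10) reads $p-1\le t(r-1/m)$ with $t=\lceil p/r\rceil$. If $t\le m$, then $p-1\le tr-1\le tr-t/m$. If $t=m+1$, then $p\le d\le tr-1$, and so $p-1\le tr-2\le tr-t/m$.

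*Proof of Theorem 2.* Fix an integer $J\ge1$ and take $\lambda=C_0J^2$, with $C_0$ to be chosen. Let $f^*=f-\sum_{\mathbf k\in[1,J]^d}f_{\mathbf k}$. If $f^*(x)\ne0$ at an interior point, then $\|\mathbf e_i\|_x\ge2^J$ for some $i$, by (8). By (B3), one of the points $x\pm4d\,2^{-J}\mathbf e_i$ lies outside $K$. Since $K$ meets lines in intervals,

$$\|f^*\|_2^2\lesssim2^{-J}.\tag{11}$$

Next let $\alpha$ have type in $[1,J]^d$. There are $O(J^d2^{dJ})$ such $\alpha$, by Lemma 1 below. We bound the coefficients of $gu_\alpha$ at indices that are not near $\alpha$. By (3) and (7), the windows that miss $\lambda E_\alpha^*$ contribute $O(e^{-c\sqrt\lambda})$ to the squared sum. By (9), the number of remaining windows and their determinants are $O((\lambda2^J)^{d})$. For each of them, the Cauchy–Schwarz inequality and (4) give

$$\sum_{\operatorname{dist}(n,MD_\alpha)>\lambda}|\langle gu_\alpha,\psi_{\mathbf j,\ell,n}\rangle|^2\lesssim\int_{MD_\alpha}\ \sum_{|n-y|>\lambda}e^{-2c|y-n|^{1/2}}dy\lesssim\det M\;e^{-c\sqrt\lambda}.$$

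Therefore, if $C_0$ is large enough,

$$\sum_{\alpha\text{ of type in }[1,J]^d}\Big(\sum_{\mu\text{ not near }\alpha}|\langle gu_\alpha,\psi_\mu\rangle|^2\Big)^{1/2}\lesssim J^d2^{dJ}(\lambda2^J)^de^{-c\sqrt\lambda/2}\lesssim2^{-J/2}.\tag{12}$$

There are $O(J^{2d})$ pairs $(\mathbf j,\mathbf k)$ with $\mathbf k\in[1,J]^d$ that satisfy (9). Call such a pair *heavy* if $P(q)\le2^{J/2}$, and *light* otherwise. Let $S$ be the union of the sets $S_{\mathbf j,\mathbf k}$ over heavy pairs. By Proposition 1 and (10),

$$\#S\lesssim J^{8d}\,2^{J/s}.$$

Suppose that $\mu=(\mathbf j,\ell,n)\notin S$ and $\mathbf k\in[1,J]^d$. Then either $(\mathbf j,\mathbf k)$ is light, or $\mu$ is near no element of $\mathcal A_{\mathbf k}$. The triangle inequality in $\ell^2$, with (11), (12) and Proposition 2, yields

$$\Big(\sum_{\mu\notin S}|\langle f,\psi_\mu\rangle|^2\Big)^{1/2}\lesssim J^{2d}\,2^{-J/2}.$$

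For large $N$, take the largest $J$ for which our bound on $\#S$ is at most $N$. Then $\sigma_N(f;\mathcal H)^2\lesssim N^{-s}(\ln N)^{4d+8ds}$, and $s\le2$. Bounded values of $N$ are absorbed in the constant. $\square$

### 3.3 Analysis of the fragments

The first lemma uses only the convexity of $K$.

**Lemma 1** *For every $\Lambda=\mathrm{diag}(R_1,\dots,R_d)$ with $R_i>0$,*

$$\sum_{\alpha\in\mathcal A_{\mathbf k}}\frac{\det(H_\alpha+\Lambda)}{(\det H_\alpha\,\det\Lambda)^{1/2}}\lesssim\prod_{i}\frac{R_i+2^{k_i}}{R_i^{1/2}}.\tag{13}$$

*In particular, $\#\mathcal A_{\mathbf k}\lesssim2^{k_1+\dots+k_d}$.*

*Proof.* The map $x\mapsto\Lambda x+\nabla\Phi(x)$ is the gradient of a strictly convex function, so it is injective. By (B2) and (8), it sends $\Omega_{\mathbf k}$ into a box with sides $O(R_i+2^{k_i})$. Hence

$$\int_{\Omega_{\mathbf k}}\det(H(x)+\Lambda)\,dx\lesssim\prod_i(R_i+2^{k_i}).$$

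On $D_\alpha$ we have $H(x)\succeq H_\alpha/4$, and $|D_\alpha|\simeq(\det H_\alpha)^{-1/2}$. The bounded overlap of the $D_\alpha$ gives (13). Each summand is at least 1, so $\Lambda=\mathrm{Id}$ gives the last assertion. $\square$

The second lemma is where the cylinders are used.

**Lemma 2** *Let $q\in[1,\infty)^d$ be arbitrary. Then $\Omega_{\mathbf k}$ is a disjoint union of $O(1)$ measurable sets $\Omega$, each with an index set $I\subset\{i:q_i>1\}$, such that:*

- *$\prod_{i\in I}q_i\ge P(q)$;*
- *every section of $\Omega$ parallel to $\mathbb R^I$ has $\#I$-dimensional measure $O(\prod_{i\in I}2^{-k_i})$.*

*Proof.* Write $K=\bigcap_\tau K_\tau$ and $\delta_i=8d\,2^{-k_i}$. For $i\in\tau$ let

$$L_{\tau,i}=\{x\in K_\tau:\ x+\delta_i\mathbf e_i\notin K_\tau\ \text{ or }\ x-\delta_i\mathbf e_i\notin K_\tau\}.$$

Membership in this set depends only on $x_\tau$. The set meets each line parallel to $\mathbf e_i$ in length at most $2\delta_i$.

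By (8) and (B3), for every $x\in\Omega_{\mathbf k}$ and every $i$ there is $\tau(i)\ni i$ with $x\in L_{\tau(i),i}$. Take the first such set in a fixed ordering, and partition $\Omega_{\mathbf k}$ according to the map $i\mapsto\tau(i)$.

For one piece $\Omega$, choose indices successively as follows. Let $i_{t+1}$ maximize $q_i$ over $i\notin\tau(i_1)\cup\dots\cup\tau(i_t)$, and stop when no such index has $q_i>1$. This gives $I=\{i_1,\dots,i_T\}$. After $t$ steps at most $tr$ indices are excluded. Thus, whenever $tr+1\le d$, we have $q_{i_{t+1}}\ge q_{(tr+1)}$ if $t<T$, and $q_{(tr+1)}=1$ if $t\ge T$. This proves the first property.

Finally, $\chi_\Omega\le\prod_{t\le T}\chi_{L_{\tau(i_t),i_t}}$, and the variable $x_{i_t}$ does not occur in any earlier factor. Integrating in the order $x_{i_T},\dots,x_{i_1}$ bounds each section by $\prod_{i\in I}2\delta_i$. $\square$

### 3.4 Proof of Proposition 1

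We may assume (9). Fix $\alpha\in\mathcal A_{\mathbf k}$, and write $H=H_\alpha$ and $\Lambda=\mathrm{diag}(4^{j_i})$. Call $\ell$ *active* if $\operatorname{supp}\Gamma_{\mathbf j,\ell}$ meets $\lambda E_\alpha^*$. Suppose first that $\mathbf j\neq0$. For each active $\ell$, choose $\xi=M^T\eta\in\lambda E_\alpha^*$ with $\eta$ as in (5).

**Translations.** Let $E'=\{h:|(H+\Lambda)^{1/2}h|\le1\}$. For $h\in E'$ we have

$$|(Mh)_i|\le1\quad(i\ne a),\qquad|\eta\cdot Mh|=|\xi\cdot h|\le\lambda.$$

Since $|\eta_a|\ge\frac1{16}$, it follows that $|Mh|\lesssim\lambda$. The ellipsoid $E'$ is contained in $E=\{h:|H^{1/2}h|\le1\}$, so $D_\alpha$ is covered by $O(|E|/|E'|)$ translates of $E'$. Therefore

$$\#\{n:\operatorname{dist}(n,MD_\alpha)\le\lambda\}\lesssim\lambda^d\Big(\frac{\det(H+\Lambda)}{\det H}\Big)^{1/2}.\tag{14}$$

**Shears.** Let $G=\{\zeta:|(H+\Lambda)^{-1/2}\zeta|\le1\}$. This ellipsoid contains $E_\alpha^*$ and the vectors $M^T\mathbf e_i=2^{j_i}\mathbf e_i$ for $i\ne a$. From $\xi=M^T\eta$ and (5), we get $M^T\mathbf e_a\in C\lambda G$. Consequently, for a larger constant $C$, the wedge

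$$V_\ell=M^T\{\eta':\tfrac12<\eta'_a<1,\ |\eta_i'|<\tfrac14\text{ for }i\ne a\}$$

lies in $C\lambda G$.

On $V_\ell$ we have $|2^{2j_a-j_i}\zeta_i/\zeta_a-\ell_i|<\frac12$, so the wedges are disjoint. Each has volume comparable to $\det M=2^{j_a}(\det\Lambda)^{1/2}$.

Now fix any $i\in\{1,\dots,d\}$. All wedges lie in a slab $|\zeta_i|\lesssim4^{j_i}$. The half-width of $G$ in this coordinate is $((H+\Lambda)_{ii})^{1/2}\ge2^{k_i}$. So the slab contains a fraction $O(\min(1,4^{j_i}2^{-k_i}))$ of the volume of $C\lambda G$. Since $j_a\ge j_i\geq 0$, comparing volumes gives

$$\#\{\text{active }\ell\}\lesssim\lambda^d\Big(\frac{\det(H+\Lambda)}{\det\Lambda}\Big)^{1/2}\frac1{q_i}.\tag{15}$$

If $\mathbf j=0$, the proof of (14) applies with $M=\mathrm{Id}$. Also (15) holds, since there is one window and $\det(H+\mathrm{Id})\ge H_{ii}\ge4^{k_i}$.

Choose $i$ with $q_i=q_{(1)}$, multiply (14) by (15), and sum over $\alpha$. By Lemma 1 and then (9),

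$$\#S_{\mathbf j,\mathbf k}\lesssim\frac{\lambda^{2d}}{q_{(1)}}\prod_i\frac{4^{j_i}+2^{k_i}}{2^{j_i}}\lesssim\frac{\lambda^{3d}}{q_{(1)}}\prod_iq_i.\qquad\square$$

### 3.5 Proof of Proposition 2

Apply Lemma 2 with $q_i=\max(1,2^{k_i-j_i})$. It suffices to treat $F=f_{\mathbf k}\chi_\Omega$ for one piece $\Omega$. We have $|F|\le Z\chi_\Omega$. Hence the partial Fourier transform of $F$ in the variables $x_I$ is $O(\prod_{i\in I}2^{-k_i})$, and it vanishes unless the other variables lie in the unit cube.

Use Plancherel's theorem in those other variables. Since $|\xi_i|\le4^{j_i}/2$ on the support of $W_{\mathbf j}$,

$$\int W_{\mathbf j}^2|\hat F|^2\lesssim\prod_{i\in I}4^{j_i-k_i}=\prod_{i\in I}q_i^{-2}\le P(q)^{-2}.$$

The proposition follows from (3). $\square$

### 3.6 Proof of Corollary 1

Fix an integer $p$, and cut $[0,1]^d$ into cubes of side $1/n$, with $n$ large. On each cube, every factor $\chi_{B_l}$ is either constant or, up to a null set, the indicator of a set $\{x_i\le h(x_{i'})\}$ or of its complement. Here $\{i,i'\}=\tau_l$, and the derivatives of $h$ are bounded independently of $n$ and of the cube.

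Replace $g$ and each $h$ by their Taylor polynomials of degree less than $p$. This changes $f$ by $O(n^{(1-p)/2})$ in $L^2$. Subdivide each cube into $O(1)$ boxes at the sign changes of the second derivatives of the polynomials that replace the functions $h$. On each box, every subgraph or its complement is convex.

Expanding the products, we write the approximant as a sum of $O(n^d)$ elements of $\mathcal C_{d,2}(Z)$, where $Z$ depends only on $f$ and $p$. By (6) and Theorem 2, with $s=s(d,2)$,

$$\sigma_{Cn^dN}(f;\mathcal H)\lesssim n^{(1-p)/2}+n^dN^{-s/2}(\ln N)^{10d}.$$

Take $n=\lceil N^\delta\rceil$ and $p\ge1+s/\delta$, with $\delta$ small in terms of $\varepsilon$. $\square$

## 4 Comparison with conventional and cylindrical shearlets

Systems with a single scale parameter are limited by the following elementary estimate.

**Proposition 3** *Let $\Psi$ be a Parseval frame for $L^2(\mathbb R^d)$ whose elements are grouped into scales $j\ge0$. Suppose that the elements of scale $j$ have Fourier support in $|\xi|\lesssim4^j$ and satisfy $\|\psi_\mu\|_1\lesssim2^{-\kappa j/2}$, where $\kappa>2$. Let $f=\chi_B(x_1,x_2)\,g(x_3,\dots,x_d)$, where $B$ is a disc and $g\ne0$ is bounded with compact support. Then*

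$$\sigma_N(f;\Psi)^2\gtrsim N^{-2/(\kappa-2)}.$$

*Proof.* The elements of scale less than $J$ see only the part of $\hat f$ in a ball of radius $C4^J$. By the Parseval property, the remaining coefficients carry at least the energy of $\hat f$ outside that ball. This is at least $c4^{-J}$, by the Bessel asymptotics of $\hat\chi_B$. Each of these coefficients is $O(2^{-\kappa J/2})$, so

$$\sigma_N(f;\Psi)^2\ge c4^{-J}-CN2^{-\kappa J}.$$

Choose $2^{(\kappa-2)J}$ comparable to a large multiple of $N$. $\square$

Isotropic Meyer wavelets have $\kappa=2d$, and conventional band-limited shearlets have $\kappa=d+1$. This gives the first two rows of the table.

The cylindrical shearlets of [11] use the dilation $\mathrm{diag}(4,2,4)$ and have $\kappa=5$, by the computation in [11, (14)]. Their coefficient tail is therefore at least $cN^{-2/3}$ for a circular cylinder with a smooth profile $g$. This contradicts the coefficient decay stated in [11, Thm. 2], and likewise in [5, Thm. 3]. The gap is in [11, Lemma 3]: the differential operator there contains $2^{4j}\partial_{\xi_3}^2$, and nothing compensates for $2^{4j}$ when the derivatives fall on $\hat g$. No result of [11] is used in the proofs of Theorems 1–4.

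## A Optimal approximation rates

### A.1 Proof of Theorem 3

We construct two functions that group the variables in different ways. They occupy a common frequency region, but no frame can be too sparse on the translates of both. Constants depend only on $d$ and the frame bounds. Let $D=rm\le d$ and let $R$ be large.

**Step 1: a building block.** Write $z=(z',z_r)\in\mathbb R^r$ and consider the convex body

$$Y=\{z:\ z'\in[-1,1]^{r-1},\ |z'|^2\le z_r\le r\}.$$

Integrating first in $z_r$,

$$2\pi\mathrm i\,\xi_r\,\hat\chi_Y(\xi)=\prod_{i<r}\int_{-1}^1e^{-2\pi\mathrm i(t\xi_i+t^2\xi_r)}dt-e^{-2\pi\mathrm i r\xi_r}\prod_{i<r}\int_{-1}^1e^{-2\pi\mathrm i t\xi_i}dt .$$

Let $\xi\in R\,[1,\frac32]^r$. The second product is $O(R^{1-r})$. In the first, the stationary points $-\xi_i/(2\xi_r)$ lie in $[-\frac34,-\frac13]$. Each factor is thus a Fresnel integral, equal to

$$e^{-\mathrm i\pi/4}(2\xi_r)^{-1/2}e^{\mathrm i\pi\xi_i^2/(2\xi_r)}+O(R^{-1}).$$

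Put $\phi=\chi_Y-\chi_Y(\cdot-\mathbf e_r/(2R))$. Then $\|\phi\|_2^2\lesssim R^{-1}$ and $\hat\phi=(1-e^{-\mathrm i\pi\xi_r/R})\hat\chi_Y$. Hence, for $\omega\in[1,\frac32]^r$,

$$\hat\phi(R\omega)=R^{-(r+1)/2}\,b_0(\omega)\,e^{\mathrm iR\vartheta(\omega)}\big(1+O(R^{-1/2})\big),\qquad\vartheta(\omega)=\frac{\pi|\omega'|^2}{2\omega_r},\tag{16}$$

where $b_0$ is smooth, nowhere zero and independent of $R$.

**Step 2: two groupings.** Let $\mathcal T_1$ be the partition of $(1,\dots,D)$ into $m$ consecutive ordered blocks of length $r$. Let $\mathcal T_2$ be its cyclic shift by one place. On $\mathbb R^D$ define

$$F(x)=R^{m/2}\prod_{\tau\in\mathcal T_1}\phi(x_\tau),\qquad G(x)=R^{m/2}\prod_{\tau\in\mathcal T_2}\phi(-x_\tau).$$

Both have norm $O(1)$. By (16), for $\omega\in[1,\frac32]^D$,

$$\hat F(R\omega)\overline{\hat G(R\omega)}=R^{-D}\,b(\omega)\,e^{\mathrm iR\Theta(\omega)}\big(1+O(R^{-1/2})\big),\tag{17}$$

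where $b$ is smooth and nowhere zero, and

$$\Theta(\omega)=\sum_{\tau\in\mathcal T_1}\vartheta(\omega_\tau)+\sum_{\tau\in\mathcal T_2}\vartheta(\omega_\tau).$$

The Hessian form of $\vartheta$ is

$$h\mapsto\frac{\pi}{\omega_r}\sum_{i<r}\Big(h_i-\frac{\omega_ih_r}{\omega_r}\Big)^2 .$$

So the Hessian form of $\Theta$ is nonnegative, and it vanishes at $h$ exactly when $h_i/\omega_i$ is constant on every block of both partitions. Since $r\ge2$, these blocks connect all the indices. The Hessian of $\Theta$ therefore has rank $D-1$ everywhere.

Fix a nonzero function $\beta\ge0$ in $C_c^\infty((1,\frac32)^D)$, and define the periodic kernel

$$Q(y)=\sum_{k\in\mathbb Z^D}Q_k\,e^{2\pi\mathrm i k\cdot y},\qquad Q_k=\frac{\beta(k/R)}{b(k/R)}\,e^{-\mathrm iR\Theta(k/R)}.$$

By Poisson summation,

$$Q(y)=R^D\sum_{n\in\mathbb Z^D}\int\frac{\beta(\omega)}{b(\omega)}\,e^{\mathrm iR(2\pi\omega\cdot(y+n)-\Theta(\omega))}d\omega .$$

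Littman's theorem [21] states that a smooth compactly supported measure on a hypersurface with at least $p$ nonzero principal curvatures at each point has Fourier transform $O(|\zeta|^{-p/2})$. Applied to the graph of $\Theta$, it bounds each integral by $O(R^{-(D-1)/2})$. For $y\in[0,1]^D$ and $|n|$ larger than a constant, integration by parts gives the bound $O((R|n|)^{-D-1})$. Thus $\|Q\|_\infty\lesssim R^{(D+1)/2}$, while $|Q_k|\lesssim1$.

It follows that the form

$$T(u,u')=\iint Q(y-y')\,u(y)\,\overline{u'(y')}\,dy\,dy'$$

on functions on $[0,1]^D$ satisfies

$$|T(u,u')|\lesssim\|u\|_2\|u'\|_2,\qquad|T(u,u')|\lesssim R^{(D+1)/2}\|u\|_1\|u'\|_1.\tag{18}$$

**Step 3: testing the frame.** For $x\in\mathbb R^d$ write $\bar x=(x_1,\dots,x_D)$. For $y\in[0,1]^D$ put

$$F_y(x)=\chi_{[0,1]^d}(x)\sum_{n\in\mathbb Z^D}F(\bar x-y+n),$$

and define $G_y$ in the same way. Only boundedly many terms contribute, so these functions have norm $O(1)$. Moreover, $R^{-m/2}F_y$ and $R^{-m/2}G_y$ are sums of at most $L=L(d)$ functions $\pm\chi_K$ with $K\in\mathcal K_{d,r}$.

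Let $\epsilon_k(x)=\chi_{[0,1]^d}(x)e^{2\pi\mathrm ik\cdot\bar x}$. These functions are orthonormal, and $F_y=\sum_k\hat F(k)e^{-2\pi\mathrm ik\cdot y}\epsilon_k$. Set

$$F_\mu(y)=\langle F_y,\psi_\mu\rangle,\qquad G_\mu(y)=\langle G_y,\psi_\mu\rangle .$$

Expanding in Fourier series gives

$$t_\mu:=T(F_\mu,G_\mu)=\sum_kQ_k\,\hat F(k)\overline{\hat G(k)}\,|\langle\epsilon_k,\psi_\mu\rangle|^2 .$$

By (17), $Q_k\hat F(k)\overline{\hat G(k)}=R^{-D}\beta(k/R)(1+O(R^{-1/2}))$. The lower frame bound applied to each $\epsilon_k$, and the bound $\|\psi_\mu\|_2\lesssim1$, give for large $R$

$$\sum_\mu\operatorname{Re}t_\mu\ge c,\qquad|t_\mu|\lesssim R^{-D}.\tag{19}$$

**Step 4: conclusion.** Let $\Sigma=\sup_{K\in\mathcal K_{d,r}}\sigma_N(\chi_K;\Psi)$. For each $y$, split $F_\mu(y)=F'_\mu(y)+F''_\mu(y)$, where $F'$ retains the $LN$ largest coefficients. Ties are broken by index, so the splitting is measurable. Split $G_\mu$ likewise. By the upper frame bound, the Cauchy–Schwarz inequality and (6),

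$$\sum_\mu\|F_\mu\|_2^2\lesssim1,\qquad\sum_\mu\|F'_\mu\|_1\lesssim N^{1/2},\qquad\sum_\mu\|F''_\mu\|_2^2\lesssim R^m\Sigma^2,$$

and the same bounds hold for $G$. By the second part of (19),

$$|t_\mu|\le\min\big(CR^{-D},|T(F'_\mu,G'_\mu)|\big)+|T(F''_\mu,G_\mu)|+|T(F'_\mu,G''_\mu)| .$$

Bound the minimum by the geometric mean, and apply the second estimate in (18) to it. Apply the first estimate in (18) to the other two terms. Summing over $\mu$ with the Cauchy–Schwarz inequality, we get

$$1\lesssim R^{-(D-1)/4}N^{1/2}+R^{m/2}\,\Sigma .$$

Take $R=C_1N^{2/(D-1)}$ with $C_1$ large, so that the first term can be absorbed. Then

$$\Sigma^2\gtrsim R^{-m}\simeq N^{-2m/(rm-1)}=N^{-s}.\qquad\square$$

### A.2 Proof of Theorem 4

We use the decomposition of Sec. 3.2 with $g=1$, and now set $q_i=2^{k_i/2}$. We claim that

$$|\Omega_{\mathbf k}|\lesssim P(q)^{-2},\qquad\#\mathcal A_{\mathbf k}\lesssim P(q)^{r-1}.\tag{20}$$

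The first bound follows from Lemma 2 and Fubini's theorem.

For the second, fix $\alpha\in\mathcal A_{\mathbf k}$. Some piece $\Omega$ from Lemma 2, with index set $I$, contains a fixed fraction of $D_\alpha$. The volume of $D_\alpha$ is comparable to $(\det(H_\alpha)_{II})^{-1/2}$ times the volume of its projection along $\mathbb R^I$. The bound on the sections of $\Omega$ therefore gives

$$(\det(H_\alpha)_{II})^{1/2}\gtrsim\prod_{i\in I}2^{k_i}.$$

Let $\Lambda=\mathrm{diag}(2^{k_i})$ and $\tilde H=\Lambda^{-1/2}H_\alpha\Lambda^{-1/2}$. The summand of (13) belonging to $\alpha$ is

$$\frac{\det(\mathrm{Id}+\tilde H)}{(\det\tilde H)^{1/2}}\ge\det(\mathrm{Id}+\tilde H)^{1/2}\ge(\det\tilde H_{II})^{1/2}\gtrsim\prod_{i\in I}q_i\ge P(q).$$

Here we expanded $\det(\mathrm{Id}+\tilde H)$ in principal minors. The right side of (13) is $O(\prod_iq_i)=O(P(q)^r)$, and (20) follows.

Given $J$, keep the functions $u_\alpha$ whose type satisfies $P(q)\le2^{J/2}$. These types lie in $[1,J]^d$. By (20) and (11), we keep $O(J^d2^{J(r-1)/2})$ functions, and their sum approximates $\chi_K$ with squared error $O(J^d2^{-J})$.

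It remains to draw these functions from a list independent of $K$. On $[0,1]^d$,

$$u_\alpha=\theta_\alpha\Big/\max\Big(1,\sum_{\beta:\,D_\beta\cap D_\alpha\ne\emptyset}\theta_\beta\Big).$$

This expression depends on $O(1)$ real parameters of size $O(2^J)$, namely the entries of $x_\beta$ and $H_\beta^{1/2}$. As a map into $L^\infty([0,1]^d)$, it is Lipschitz in them with constant $O(2^J)$. Round the parameters to multiples of $2^{-C_2J}$, with $C_2=C_2(d)$ large. This adds $O(2^{-J})$ to the total squared error and leaves $2^{O(J)}$ possible functions. Concatenating these lists for $J=1,2,\dots$ gives a dictionary with polynomial search depth. Choosing $J$ as large as $N$ permits gives the stated rate.

For the converse, a ball in $[0,1]^r$ has a family of disjoint caps, with cardinality comparable to $n^{r-1}$ and equal volumes comparable to $n^{-(r+1)}$. Removing any subfamily leaves a convex set. Taking products with $[0,1]^{d-r}$, we see that our class contains orthogonal hypercubes of dimension $\simeq n^{r-1}$ and side $\simeq n^{-(r+1)/2}$. It thus contains a copy of $\ell^p_0$ for $p=2(r-1)/(r+1)$.

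Donoho's theorem [9], in the form [15, Thm. 2.2], applies to any bounded class containing such a copy. It states that, under polynomial depth search in any dictionary, the worst-case squared error is at least $c(N\ln N)^{-(2-p)/p}$ for infinitely many $N$. Here $(2-p)/p=2/(r-1)$. $\square$
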